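\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\G}{\mathcal G}
\newcommand{\mP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{A Sharp Fourth-Root Law for the Bayesian Total Variation Balance\\
in Misspecified Nonlinear Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
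We consider two nonlinear filters that process the same random observations,
one under the true model and the other with an incorrect prior and incorrect
dynamics. Gonz\'alez, Akyildiz, Crisan and M\'iguez expressed the expected
effect of an update on the total variation distance between these filters as
the difference of two terms, and derived long-time bounds from sign conditions
on that difference. Our main result is that the two terms nearly cancel over
time in every model. If $\eta$ is the initial error plus the sum of the
dynamical discrepancies, the expected absolute differences over $n$ updates add
up to at most a universal constant times $n^{1/4}\min\{\eta,\eta^{3/4}\}$.
Finite-state examples attain this order for all values of the horizon, the
initial error and the one-step discrepancy. No mixing, non-expansivity or
absolute continuity is assumed. The proof constructs a model-independent
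corrector that lowers the expansion factor of the Bayesian update from $2$ to
$1+\gamma$, for any $\gamma\in(0,1]$, at an optimal cost of order
$\gamma^{-1/3}$. As applications, we obtain time-uniform error bounds from
intermittent contraction, and we remove the non-expansivity hypothesis from the
known criterion for almost-sure coalescence.
\end{abstract}

\section{Introduction}

\subsection{Motivation and problem statement}

A Bayesian update can move two probability measures apart, even on average. A
filter performs one update per observation, so this effect might build up over
a long run and outweigh whatever contraction the model provides. In this paper
we determine how far it can build up.

The setting is a discrete-time state-space model (SSM) with prior $\pi_0$,
transition kernels $K_t$ and update operators $U_{Y_t}$. A second filter uses
the correct likelihoods together with a prior $\widehat\pi_0$ and kernels
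$\widehat K_t$:
\[
\xi_t=K_t(\pi_{t-1}),\quad \pi_t=U_{Y_t}(\xi_t),\qquad
\widehat\xi_t=\widehat K_t(\widehat\pi_{t-1}),\quad
\widehat\pi_t=U_{Y_t}(\widehat\xi_t).
\]
The data come from the true model, and $\G_t=\sigma(Y_{1:t})$. The object of
our analysis is the \emph{balance} of the $t$-th update,
\begin{equation}\label{eq:Delta}
\Delta_t:=\E\bigl[\tv{\pi_t-\widehat\pi_t}\,\big|\,\G_{t-1}\bigr]
-\tv{\xi_t-\widehat\xi_t}.
\end{equation}

The closest earlier work is that of Gonz\'alez, Akyildiz, Crisan and M\'iguez
\cite{GACM}. Their main theorem \cite[Theorem~3.4]{GACM} is the identity
$\Delta_t=\mathcal T_{{\rm cov},t}-\mathcal T_{{\rm rem},t}$, where the first
term is a covariance and the second is non-negative. Their long-time results on
misspecified dynamics assume $\E[\Delta_t]\le0$, or $\Delta_t\le0$, at every
step. They verify this assumption for some Gaussian laws and leave its
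verification in nonlinear models open. At a step where it fails, they use an
estimate that goes back to McDonald and Y\"uksel \cite{MY} and costs a factor
of up to $2$. That estimate allows the balances to accumulate linearly in time.

Other approaches use a different measure of discrepancy, or further structure
in the model. Relative entropy is a Lyapunov function for an incorrectly
initialized filter \cite{COC}. When it is finite and the dynamics are correct,
its chain rule and Pinsker's inequality bound the accumulated balance by a
multiple of $n^{1/2}$. Mehta \cite{Mehta} obtains a variance-type Lyapunov
function for finite models with equivalent priors. Ergodic properties of the
signal lead to forgetting of the prior \cite{CL,vH}, and mixing leads to
robustness of finite-state filters \cite{CvH}. Del Moral and Gerber \cite{DMG}
prove time-uniform perturbation bounds along fixed observation sequences, under
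confinement conditions on the likelihoods. For a single experiment, ordering
assumptions make the expected disagreement between posterior means decrease
\cite{KLS}. To our knowledge, the worst-case growth of the accumulated total
variation balance has not been identified before.

\subsection{Contributions}

Let $\eps_{t-1}$ be the largest total variation distance between $K_t(\nu)$ and
$\widehat K_t(\nu)$ over probability measures $\nu$. The error supplied to the
recursion up to time $n$ is
$\eta_n:=\tv{\pi_0-\widehat\pi_0}+\sum_{t=0}^{n-1}\eps_t$.

\subsubsection{A universal bound on the accumulated balance}

For every pair of models and every $n\ge1$, we prove that
\begin{equation}\label{eq:intro}
\sum_{t=1}^n\E\bigl|\mathcal T_{{\rm cov},t}-\mathcal T_{{\rm rem},t}\bigr|
\le C\,n^{1/4}\min\{\eta_n,\eta_n^{3/4}\},
\end{equation}
where $C$ is a numerical constant (Theorem~\ref{thm:acc}). An incorrect prior
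therefore produces a total expansion of order at most $n^{1/4}$. A persistent
discrepancy $\eps$ produces a long-run average expansion of order at most
$\eps^{3/4}$ per update, even if the two filters stay far apart. The bound
follows from a one-step inequality (Theorem~\ref{thm:main}): up to a
telescoping term, every update expands total variation by a factor of at most
$1+\gamma$.

\subsubsection{Long-time behaviour without non-expansivity}

Contraction that recurs at bounded intervals suffices for exponential
forgetting and an error linear in $\eps$, however expansive the intervening
updates are (Theorem~\ref{thm:window}). We also show that the almost-sure
(a.s.) coalescence theorem \cite[Theorem~4.10]{GACM} remains true when its
non-expansivity hypothesis is deleted (Corollary~\ref{cor:as}).

\subsubsection{Matching examples}

We construct finite-state models that attain \eqref{eq:intro}, up to a
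numerical factor, in every regime of the parameters
(Theorem~\ref{thm:lower}). They do so even without the absolute values. In
particular, no bound independent of $n$ is possible, even when only the prior
is wrong.

\subsection{Outline of the paper}

Section~\ref{sec2} sets up the model and writes total variation as a maximum of
functionals that decrease on average under updating. Section~\ref{sec3} proves
the main inequalities, and Section~\ref{sec4} applies them to long-time error
control. The lower bounds are in Section~\ref{sec5}, followed by conclusions in
Section~\ref{sec6}. The longer arguments are given in the appendices.

\subsection{Notation}

The set of probability measures on a Borel set $\X$ is $\mP(\X)$, and
$\mu(f)=\int f\,\mathrm d\mu$. A finite signed measure has Jordan decomposition
$\lambda=\lambda^+-\lambda^-$, and $\tv{\mu-\nu}=(\mu-\nu)^+(\X)\in[0,1]$ for
$\mu,\nu\in\mP(\X)$. For a Markov kernel $K$, the least constant with
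$\tv{K(\mu)-K(\nu)}\le\|K\|\tv{\mu-\nu}$ is denoted by $\|K\|\le1$. We write
$x_+=\max\{x,0\}$. Numerical constants have not been optimized.

\section{Filters with random observations}\label{sec2}

\subsection{Model}\label{ss:model}

Our standing assumptions are those of \cite{GACM}. The state space $\X$ and the
observation space $\Y$ are Borel subsets of Euclidean spaces. Given the signal,
the observations are independent and $Y_t$ has Lebesgue density
$g_t(\cdot\mid X_t)$. Each $g_t$ is jointly measurable, strictly positive, and
bounded in the state for each observation. When a single step is considered, we
omit the time index and put
\[
g_y:=g(y\mid\cdot),\qquad U_y(\mu):=\frac{g_y\,\mu}{\mu(g_y)},\qquad
L(\mu)(\mathrm dy):=\mu(g_y)\,\mathrm dy .
\]
The symbol $\E^{L(\mu)}$ denotes expectation over $Y\sim L(\mu)$. The
conditional law of $Y_t$ given $\G_{t-1}$ is $L_t(\xi_t)$. We abbreviate the
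filtering and predictive errors, and their means, by
\[
E_t:=\tv{\pi_t-\widehat\pi_t},\quad D_t:=\tv{\xi_t-\widehat\xi_t},\quad
a_t:=\E[E_t],\quad b_t:=\E[D_t],
\]
and set $\eta_{s,n}:=a_s+\sum_{t=s}^{n-1}\eps_t$, so that $\eta_n=\eta_{0,n}$.
The triangle inequality gives
\begin{equation}\label{eq:pred}
D_t\le\|K_t\|E_{t-1}+\eps_{t-1}.
\end{equation}

\subsection{The balance of an update}

For $\mu,\nu\in\mP(\X)$, let
\[
\Delta(\mu,\nu):=\E^{L(\mu)}\bigl[\tv{U_Y(\mu)-U_Y(\nu)}\bigr]-\tv{\mu-\nu}.
\]
At time $t$ and at the predictive pair, this is the quantity \eqref{eq:Delta}.
If $\widetilde A$ and $A_Y$ are positive Hahn sets of $\mu-\nu$ and
$U_Y(\mu)-U_Y(\nu)$, the identity of \cite[Theorem~3.4]{GACM} reads
\[
\Delta(\mu,\nu)=
\underbrace{\operatorname{Cov}^{L(\mu)}
\Bigl(\frac{\nu(g_Y)}{\mu(g_Y)},U_Y(\nu)(A_Y)\Bigr)}_{\mathcal T_{\rm cov}}
-\underbrace{\E^{L(\mu)}\Bigl[
\frac{|\mu-\nu|(g_Y\mathbf 1_{A_Y\triangle\widetilde A})}{\mu(g_Y)}
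\Bigr]}_{\mathcal T_{\rm rem}} .
\]
Our proofs do not use this formula, but it suggests the method. The covariance
is present only because the level $U_Y(\nu)(A_Y)$ of the test $A_Y$ is random.
We therefore work with tests of a fixed level.

\subsection{Fixed-level functionals}

By a \emph{pair} $(\mu,\nu)$ we mean a finite non-negative measure $\mu$ and a
probability measure $\nu$ on $\X$. Write $M:=\mu(\X)$, and let
$\mu=h\nu+\mu^\perp$ be the Lebesgue decomposition. For $c\in\R$ and
$\tau\in[0,1]$, define
\[
\psi(c):=(\mu-c\nu)^+(\X)=\nu\bigl((h-c)_+\bigr)+\mu^\perp(\X),\qquad
S_\tau(\mu,\nu):=\inf_{c\in\R}\{\psi(c)+\tau(c-M)\}.
\]
The function $\psi$ is convex, with right and left derivatives $-\nu(h>c)$ and
$-\nu(h\ge c)$. Hence
\begin{equation}\label{eq:argmin}
c\text{ attains the infimum in }S_\tau
\quad\Longleftrightarrow\quad \nu(h>c)\le\tau\le\nu(h\ge c).
\end{equation}
All functionals in this paper are built from integrals by taking infima and
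suprema over real parameters. By continuity these can be restricted to rational
values, so the functionals are measurable.

It is convenient to describe an update under the observation law of $\nu$.
Given $\mu,\nu\in\mP(\X)$, write $\tE:=\E^{L(\nu)}$ and introduce the random
pair
\[
(\mu',\nu'):=\Bigl(\frac{g_Y\mu}{\nu(g_Y)},\frac{g_Y\nu}{\nu(g_Y)}\Bigr).
\]
\emph{A prime always denotes a quantity evaluated at this pair.} The measures
$\nu'$ and $\nu$ are equivalent, and we may take $h'=h$. By Tonelli's theorem,
$\tE[g_Y\lambda/\nu(g_Y)]=\lambda$ for every finite measure $\lambda$. In
particular,
\begin{equation}\label{eq:avg}
\tE[\nu']=\nu,\qquad \tE[M']=1,\qquad \tE[\psi'(c)]=\psi(c),\qquad
\tE|M'-1|\le2\tv{\mu-\nu}.
\end{equation}
We have $\mu'=M'U_Y(\mu)$, and $M'$ is the density of $L(\mu)$ with respect to
$L(\nu)$. So, for any non-negative functional $H$ that is positively
homogeneous of degree one in its first argument,
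\begin{equation}\label{eq:hom}
\E^{L(\mu)}\bigl[H(U_Y(\mu),U_Y(\nu))\bigr]=\tE[H'].
\end{equation}
This applies to $S_\tau$ and to $\psi(M)$.

For probability measures, $S_\tau+\tau$ is the power of the Neyman--Pearson
test of level $\tau$. The next lemma restates classical facts: power cannot be
gained by applying a Markov kernel \cite{Blackwell}, or by fixing the level
conditionally (cf.\ \cite{Cox}).

\begin{lemma}\label{lem:S}
For any pair, $\tau\mapsto S_\tau$ is non-negative and concave, with maximum
$\psi(M)$. Moreover, $S_{1/2}\ge\psi(M)/2$ and
$\max_{0\le j\le k}S_{j/k}\ge(1-2/k)\psi(M)$ for $k\ge1$. If
$\mu,\bar\mu,\nu\in\mP(\X)$ and $K$ is a Markov kernel, then
\begin{gather*}
|S_\tau(\mu,\nu)-S_\tau(\bar\mu,\nu)|\le\tv{\mu-\bar\mu},\\
S_\tau(K(\mu),K(\nu))\le S_\tau(\mu,\nu),\qquad
\tE[S_\tau']\le S_\tau(\mu,\nu).
\end{gather*}
\end{lemma}

\begin{proof}
Non-negativity follows from $\psi(c)\ge(M-c)_+$, and an infimum of affine
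functions is concave. Taking $c=M$ gives $S_\tau\le\psi(M)$, with equality at
$q=\nu(h>M)$ by \eqref{eq:argmin}. If $q\le1/2$, concavity gives
$S_\tau\ge\psi(M)(1-\tau)/(1-q)$ on $[q,1]$, which implies both lower bounds.
The case $q>1/2$ is symmetric. For each $c$, the quantity
$\psi(c)=\sup_A(\mu-c\nu)(A)$ is $1$-Lipschitz in $\mu$ and does not increase
under $K$. This proves the next two assertions. The last follows from
\eqref{eq:avg}, since the mean of an infimum is at most the infimum of the
means.
\end{proof}

Comparing $\xi_t$ with $\widehat K_t(\pi_{t-1})$, we deduce that
\begin{equation}\label{eq:Ssuper}
S_\tau(\xi_t,\widehat\xi_t)\le S_\tau(\pi_{t-1},\widehat\pi_{t-1})+\eps_{t-1},
\qquad
\E[S_\tau(\pi_t,\widehat\pi_t)\mid\G_{t-1}]\le S_\tau(\xi_t,\widehat\xi_t).
\end{equation}
The choice $\tau=1/2$ shows that $|\Delta_t|\le D_t$ and that
\begin{equation}\label{eq:quasi}
\max\{a_t,b_t\}\le2\eta_{s,t}\quad(0\le s<t),\qquad
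\max\{a_t,b_t\}\le2\Bigl(b_s+\sum_{i=s}^{t-1}\eps_i\Bigr)\quad(1\le s\le t).
\end{equation}

\section{The accumulated balance}\label{sec3}

\subsection{Main inequalities}

\begin{theorem}[Compensated balance inequality]\label{thm:main}
Let $C_0=4\cdot10^4$. For each $\gamma\in(0,1]$ there is a functional
$W_\gamma:\mP(\X)\times\mP(\X)\to[0,\infty)$ such that, for all
$\mu,\bar\mu,\nu\in\mP(\X)$:
\begin{enumerate}[label=(\roman*)]
\item $W_\gamma(\nu,\nu)=0$ and
$|W_\gamma(\mu,\nu)-W_\gamma(\bar\mu,\nu)|
\le C_0\gamma^{-1/3}\tv{\mu-\bar\mu}$;
\item $W_\gamma(K(\mu),K(\nu))\le W_\gamma(\mu,\nu)$ for every Markov kernel
$K$;
\item for every likelihood as in Section~\ref{ss:model},
\[
\bigl(\Delta(\mu,\nu)-\gamma\tv{\mu-\nu}\bigr)_+
\le W_\gamma(\mu,\nu)-\E^{L(\mu)}\bigl[W_\gamma(U_Y(\mu),U_Y(\nu))\bigr].
\]
\end{enumerate}
\end{theorem}

Thus any expansion beyond the factor $1+\gamma$ is paid for by a decrease in
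$W_\gamma$, and only misspecification can raise $W_\gamma$ again. We construct
$W_\gamma$ in Section~\ref{ss:corrector}, after deriving the bound announced in
the introduction.

\begin{theorem}[Fourth-root law]\label{thm:acc}
For every pair of models, all $0\le s<n$ and all $\gamma\in(0,1]$,
\begin{equation}\label{eq:budget}
\sum_{t=s+1}^n\E\bigl[(\Delta_t-\gamma D_t)_+\bigr]
\le C_0\gamma^{-1/3}\eta_{s,n}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:acc}
\sum_{t=1}^n\E|\Delta_t|
\le3C_0\,\eta_n^{3/4}\Bigl(\sum_{t=1}^nb_t\Bigr)^{1/4}
\le4C_0\,n^{1/4}\min\{\eta_n,\eta_n^{3/4}\}.
\end{equation}
\end{theorem}

\begin{proof}
Properties (i) and (ii) give
$W_\gamma(\xi_t,\widehat\xi_t)\le
W_\gamma(\pi_{t-1},\widehat\pi_{t-1})+C_0\gamma^{-1/3}\eps_{t-1}$.
Apply (iii) at $(\xi_t,\widehat\xi_t)$, take expectations and sum over $t$. The
sum telescopes, and
$\E[W_\gamma(\pi_s,\widehat\pi_s)]\le C_0\gamma^{-1/3}a_s$ by (i). This proves
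\eqref{eq:budget}.

Put $p_t:=a_{t-1}+\eps_{t-1}-b_t$. By \eqref{eq:pred},
$p_t\ge(1-\|K_t\|)a_{t-1}\ge0$. Since $\E[\Delta_t]=a_t-b_t$, we have
$\sum_{t=s+1}^n(p_t-\E[\Delta_t])=\eta_{s,n}-a_n$. Using $|x|=2x_+-x$ and
\eqref{eq:budget}, we obtain
\begin{equation}\label{eq:diss}
\sum_{t=s+1}^n\bigl(p_t+\E|\Delta_t|\bigr)
\le2\gamma\sum_{t=s+1}^nb_t+(2C_0+1)\gamma^{-1/3}\eta_{s,n}.
\end{equation}
Let $B:=\sum_{t=1}^nb_t$. By \eqref{eq:quasi}, $B\le n\min\{1,2\eta_n\}$, which
gives the second inequality in \eqref{eq:acc}. If $B\le\eta_n$, the first
follows from $|\Delta_t|\le D_t$. Otherwise $\eta_n>0$, and it follows from
\eqref{eq:diss} with $s=0$ and $\gamma=(\eta_n/B)^{3/4}$.
\end{proof}

\subsection{Construction of the corrector}\label{ss:corrector}

The idea is to restrict the maximum $\max_\tau S_\tau$ to about $m$ levels. The
restricted maximum has total expansion of order $m$. The rounding error changes
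by about $1/m$ times the increment of the likelihood ratio of the observations.
A bounded martingale travels an expected distance of order at most $n^{1/2}$ in
$n$ steps \cite{MZ}, and balancing $m$ against $n^{1/2}/m$ suggests the
exponent $1/4$. The likelihood ratio is not bounded, however. We deal with this
by refining the levels near $0$ and $1$ and adding a second functional.

\subsubsection{Finitely many levels}

Fix an integer $m\ge1$ and define $0=\tau_0<\dots<\tau_{2m}=1$ by
\[
\tau_j:=\tfrac12(j/m)^8,\qquad \tau_{2m-j}:=1-\tau_j,\qquad 0\le j\le m.
\]
For any pair and $c\in\R$, let
\[
\Psi:=\sum_jS_{\tau_j}-\max_jS_{\tau_j}=\min_i\sum_{j\ne i}S_{\tau_j},
\qquad
e(c):=\min_j\bigl\{\psi(c)+\tau_j(c-M)-S_{\tau_j}\bigr\}\ge0.
\]

\begin{lemma}\label{lem:grid}
For $\mu,\nu\in\mP(\X)$, we have $\tE[\Psi']\le\Psi$ and
\[
\Delta(\mu,\nu)\le\Psi-\tE[\Psi']+\tE\bigl[e'(M')-e'(1)\bigr].
\]
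\end{lemma}

\begin{proof}
Write $d=\tv{\mu-\nu}=\psi(1)$. By \eqref{eq:hom} and \eqref{eq:avg},
respectively,
\[
\tE[e'(M')]=d+\Delta(\mu,\nu)-\tE\bigl[\max_jS'_{\tau_j}\bigr],\qquad
\tE[e'(1)]\le d-\max_j\tE[S'_{\tau_j}].
\]
It remains to observe that
\[
0\le\tE\bigl[\max_jS'_{\tau_j}\bigr]-\max_j\tE[S'_{\tau_j}]
=\min_i\sum_{j\ne i}\tE[S'_{\tau_j}]-\tE[\Psi']\le\Psi-\tE[\Psi'],
\]
where the last step uses Lemma~\ref{lem:S}.
\end{proof}

\subsubsection{The rounding error}

We need a measure of the spread of $h$ about a point $\theta\in\R$. For any
pair, set
\[
N_\theta:=|\mu-\theta\nu|(\X),\qquad
\ell_{\theta,c}:=\nu\bigl(\min\{|h-\theta|,c\}\bigr),\qquad
v_\theta:=\sup_{c>0}c^{-1/6}\ell_{\theta,c}^{7/6}.
\]
Since $\ell_{\theta,c}\le\min\{c,N_\theta\}$, we have $v_\theta\le N_\theta$.
Also, $|M-\theta|\le N_\theta$. For $r\ge0$, put
\[
\omega_\theta(r):=\frac{v_\theta}{v_\theta+|M-\theta|+r},
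\]
with the value $0$ if $v_\theta=0$.

\begin{lemma}\label{lem:round}
For any pair and any $c,\theta\in\R$, with $r=|M-c|$,
\[
e(M)-e(c)\le2^{10}\,r\,\bigl(m^{-1}\omega_\theta(r)^{3/4}+m^{-8}\bigr).
\]
\end{lemma}

Appendix~\ref{app:round} contains the proof.

\subsubsection{A functional that absorbs the rounding error}

For $x\in\R$ and $v\ge0$, let
\[
F(x,v):=|x|+v+2v^{3/2}(v+|x|)^{-1/2},\qquad F(0,0):=0,
\]
and define, for any pair,
\[
J_\theta:=5N_\theta-F(M-\theta,v_\theta),\qquad
V:=\inf_{\theta\in\R}J_\theta .
\]
As $0\le F(x,v)\le|x|+3v$, we have $N_\theta\le J_\theta\le5N_\theta$. In
particular, $0\le V\le10\tv{\mu-\nu}$ for probability measures. Rescaling
$\theta$ and $c$ shows that $V$ is positively homogeneous of degree one in
$\mu$.

\begin{lemma}\label{lem:V}
Let $\mu,\bar\mu,\nu\in\mP(\X)$ and let $K$ be a Markov kernel. Then
$|V(\mu,\nu)-V(\bar\mu,\nu)|\le17\tv{\mu-\bar\mu}$ and
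$V(K(\mu),K(\nu))\le V(\mu,\nu)$. For every $\theta\in\R$ we have
$\tE[J'_\theta]\le J_\theta$ and, with $r=|M'-1|$,
\begin{equation}\label{eq:Vgain}
\Bigl(\tE\bigl[r\,\omega'_\theta(r)^{3/4}\bigr]\Bigr)^2
\le2^{11}J_\theta\bigl(J_\theta-\tE[J'_\theta]\bigr).
\end{equation}
\end{lemma}

This is proved in Appendix~\ref{app:V}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $m:=\lceil2^{11}\gamma^{-1/3}\rceil$ and $W_\gamma:=\Psi+mV$.
Lemmas~\ref{lem:S} and~\ref{lem:V} give (i) and (ii), with Lipschitz constant
$2m+17m\le C_0\gamma^{-1/3}$.

For (iii), write $d=\tv{\mu-\nu}$ and $G:=V-\tE[V']$. Since
$\tE[V']\le\tE[J_\theta']\le J_\theta$ for every $\theta$, we have $G\ge0$.
Apply Lemma~\ref{lem:round} to $(\mu',\nu')$ with $c=1$, take expectations, and
use \eqref{eq:avg} and \eqref{eq:Vgain}. Along a sequence of values of $\theta$
for which $J_\theta\to V\le10d$, this yields
\[
\tE[e'(M')-e'(1)]
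\le\frac{2^{10}}m\sqrt{10\cdot2^{11}\,d\,G}+\frac{2^{11}d}{m^8}
\le mG+\frac{2^{33}d}{m^3}\le mG+\gamma d .
\]
The middle step is the inequality of arithmetic and geometric means. By
Lemma~\ref{lem:grid},
\[
\Delta(\mu,\nu)-\gamma d\le(\Psi-\tE[\Psi'])+mG=W_\gamma-\tE[W_\gamma'],
\]
and the right-hand side is non-negative. Now (iii) follows from
\eqref{eq:hom}.
\end{proof}

\section{Model misspecification}\label{sec4}

We extend the contraction rates of \cite{GACM} to updates of either sign by
setting
\[
\delta_t:=-\Delta_t/D_t,\qquad \bar\delta_t:=-\E[\Delta_t]/b_t,
\]
with $0/0=0$. Both lie in $[-1,1]$, and negative values indicate expansion.
Throughout this section, $\eps:=\sup_t\eps_t$.

\subsection{Persistent misspecification}

\begin{theorem}\label{thm:window}
Let $\kappa_t:=1-\|K_t\|(1-|\bar\delta_t|)$. Suppose that, for some integer
$T\ge1$,
\[
\sum_{t=iT+1}^{(i+1)T}\kappa_t\ge1\qquad\text{for all }i\ge0.
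\]
Then there is a positive integer $n\le101\,C_0T^{4/3}$ such that
\[
\E\bigl[\tv{\pi_t-\widehat\pi_t}\bigr]\le4\cdot2^{-t/n}a_0+12\,n\,\eps,
\qquad t\ge0.
\]
\end{theorem}

\begin{proof}
Let $n$ be the least multiple of $T$ with $n\ge100\,C_0T^{4/3}$, and let $s$ be
a multiple of $n$. Put $\eta:=a_s+n\eps$ and $B:=\sum_{t=s+1}^{s+n}b_t$. By
\eqref{eq:pred},
\[
\kappa_tb_t\le(1-\|K_t\|)b_t+|\bar\delta_t|b_t\le p_t+\eps+\E|\Delta_t|,
\]
so \eqref{eq:diss} gives
$\sum_{t=s+1}^{s+n}\kappa_tb_t\le2\gamma B+3C_0\gamma^{-1/3}\eta$.

Split $\{s+1,\dots,s+n\}$ into consecutive windows of length $T$. By
\eqref{eq:quasi}, $b_u\le2\eta$ in the first window. If $u$ lies in the window
that follows a window $I$, then
\[
b_u\le2\min_{t\in I}b_t+4T\eps\le2\sum_{t\in I}\kappa_tb_t+4T\eps .
\]
Summing over $u$, we find
$B\le6T\eta+2T(2\gamma B+3C_0\gamma^{-1/3}\eta)$. The choice $\gamma=1/(8T)$
yields $B\le25\,C_0T^{4/3}\eta\le n\eta/4$. Another application of
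\eqref{eq:quasi} gives
\[
a_{s+n}\le2B/n+2n\eps\le\tfrac12a_s+\tfrac52n\eps .
\]
Hence $a_{kn}\le2^{-k}a_0+5n\eps$ for all $k\ge0$. Finally,
$a_t\le2a_{kn}+2n\eps$ for $k=\lfloor t/n\rfloor$.
\end{proof}

\begin{remark}
Suppose that one update in every $k$ consecutive steps has
$\bar\delta_t\ge\delta>0$. Theorem~\ref{thm:window} then applies with
$T=k\lceil1/\delta\rceil$, even if $\|K_t\|=1$ for all $t$ and every other
update is expansive. In this situation the product bound of
\cite[Theorem~4.6]{GACM} can grow exponentially. If all updates are
non-expansive in expectation and $\kappa_t\ge\kappa>0$, the asymptotic bound
$\eps/\kappa$ of \cite[Corollary~4.7]{GACM} is smaller than ours. We do not
claim that the power $T^{4/3}$ is optimal.
\end{remark}

\subsection{Summable misspecification}

\begin{theorem}\label{thm:as}
Suppose that $\sum_{t\ge1}(1-\delta_t)\eps_{t-1}<\infty$ a.s. Then $E_t$
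converges a.s.\ and in $L^1$ to a limit $E_\infty$. Almost surely on
$\{E_\infty>0\}$, all of the following hold:
\[
\text{\rm(a)}\ \sum_{t\ge1}(1-\|K_t\|)<\infty,\qquad
\text{\rm(b)}\ \sup_n\sum_{t=1}^n\delta_t<\infty,\qquad
\text{\rm(c)}\ \liminf_{n\to\infty}n^{-1/4}\sum_{t=1}^n|\delta_t|<\infty .
\]
\end{theorem}

The proof is in Appendix~\ref{app:as}. For correct dynamics and
$\pi_0\ll\widehat\pi_0$, the existence of the limit is also accessible by the
martingale methods of \cite{CL,vH}.

\begin{corollary}\label{cor:as}
If $\sum_{t\ge1}(1-\delta_t)\eps_{t-1}<\infty$ a.s.\ and
$\sup_n\sum_{t=1}^n[1-(1-\delta_t)\|K_t\|]=\infty$ a.s., then $E_t\to0$ a.s.\
and in $L^1$.
\end{corollary}

\begin{proof}
We have
$1-(1-\delta_t)\|K_t\|=(1-\delta_t)(1-\|K_t\|)+\delta_t
\le2(1-\|K_t\|)+\delta_t$. Therefore (a) and (b) hold together only on a null
set.
\end{proof}

Theorem~4.10 of \cite{GACM} is the special case in which $\delta_t\ge0$ a.s.\
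for every $t$. Part (c) gives a criterion of a different kind. Under the same
summability assumption, the filters coalesce whenever
$n^{-1/4}\sum_{t\le n}|\delta_t|\to\infty$, whatever the signs of the
$\delta_t$.

\section{Examples}\label{sec5}

This section shows that Theorems~\ref{thm:main} and~\ref{thm:acc} have the
correct order.

\begin{theorem}[Sharpness]\label{thm:lower}
There is a numerical constant $c_0>0$ with the following property. Let $n\ge1$
and $a,\eps\in[0,1]$, and put $\eta=a+n\eps$. Then there is a pair of
finite-state models satisfying the assumptions of Section~\ref{ss:model}, with
$a_0\le a$ and $\sup_t\eps_t\le\eps$, such that
\[
\sum_{t=1}^n\E[\Delta_t]\ge c_0\,n^{1/4}\min\{\eta,\eta^{3/4}\}.
\]
\end{theorem}

\begin{remark}
Suppose that Theorem~\ref{thm:main} holds with $\varphi(\gamma)$ in place of
$C_0\gamma^{-1/3}$. Taking $a=1$ and $\eps=0$ in Theorem~\ref{thm:lower}, and
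using \eqref{eq:budget}, we get
$\varphi(\gamma)\ge\sup_n(c_0n^{1/4}-\gamma n)$. This is of order
$\gamma^{-1/3}$ as $\gamma\to0$.
\end{remark}

It suffices to construct \emph{noiseless} examples. By this we mean that $\X$
is finite, $Y_t=o_t(X_t)\in\{1,\dots,l\}$, and every observation string that is
possible under the true model is possible under the misspecified one. Indeed,
on $\Y=(0,l]$ consider the positive likelihoods
\[
g_t(y\mid x)=(1-\zeta)\mathbf 1\{\lceil y\rceil=o_t(x)\}+\zeta/l,
\qquad 0<\zeta<1.
\]
Each of $a_t$ and $b_t$ is a finite sum over strings of symbols. As
$\zeta\to0$, the terms for strings that are possible under the noiseless true
model converge to their noiseless values, and the other terms vanish. Hence
$\sum_{t\le n}\E[\Delta_t]=\sum_{t\le n}(a_t-b_t)$ also converges to its
noiseless value.

\subsection{An incorrect prior}

In our example the likelihood ratio of the observations is a random walk. The
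likelihood ratio of the state is a reverse-time martingale, chosen to collect
as much discrete local time as possible on the path of that walk. Bass and
Burdzy \cite{BB} study a related problem, in which the process is a Brownian
motion and the curve is optimized.

Fix $n\ge1$, and put $R:=\lceil2\sqrt n\rceil$ and $I:=\{-2R,\dots,2R\}$. Under
a probability measure $\QQ$, let $\beta=(\beta_1,\dots,\beta_n)$ be independent
uniform signs. Let $z_t$ be the walk with these steps, started at $0$ and
stopped at $\pm R$. Define random functions on $I$ by $f_0:=0$ and
\begin{equation}\label{eq:f}
f_t:=\operatorname{conc}\bigl(f_{t-1}+|\cdot-z_{t-1}|\bigr)-|\cdot-z_{t-1}|,
\qquad1\le t\le n,
\end{equation}
where $\operatorname{conc}$ denotes the least concave majorant on $I$.

\begin{lemma}\label{lem:energy}
We have $\E^{\QQ}[f_n(z_n)]\ge\frac1{16}\sqrt{nR}-\frac38R$.
\end{lemma}

The proof, an energy estimate, is given in Appendix~\ref{app:energy}.

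\begin{proposition}\label{prop:block}
For every $n\ge1$ there is a noiseless example with $\widehat K_t=K_t$ and
$\sum_{t=1}^n\E[\Delta_t]\ge c_1n^{1/4}$, where $c_1=1/1554$.
\end{proposition}

\begin{proof}
The value $\operatorname{conc}(\phi)(w)$ is the largest integral of $\phi$
against a probability measure on $I$ with mean $w$. We can therefore define,
given $\beta$, a Markov chain $w_n,w_{n-1},\dots,w_0$ in $I$ such that
$w_n=z_n$, $\E^{\QQ}[w_{t-1}\mid\beta,w_t]=w_t$, and
\begin{equation}\label{eq:back}
\E^{\QQ}\bigl[f_{t-1}(w_{t-1})+|w_{t-1}-z_{t-1}|\,\big|\,\beta,w_t\bigr]
=f_t(w_t)+|w_t-z_{t-1}|.
\end{equation}
The process $X_t:=(\beta,w_t)$ is Markov in reverse time, hence also in forward
time. Let $K_t=\widehat K_t$ be its forward kernels, defined arbitrarily on
null states, and let $Y_t:=\beta_t$. Take $\widehat\pi_0$ to be the law of
$X_0$ under $\QQ$, and give $\pi_0$ the density $1+w_0/(4R)$ with respect to
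$\widehat\pi_0$. This density lies in $[1/2,3/2]$ and has mean one, because
$\E^{\QQ}[w_0]=\E^{\QQ}[z_n]=0$.

Thus $\QQ$ is the law of the misspecified model, and the true law has density
$1+w_0/(4R)$ with respect to it. The induced densities for $X_t$ and $Y_{1:s}$
are $1+w_t/(4R)$ and $1+z_s/(4R)$. Since $Y_{1:s}$ is a function of $X_t$, the
two conditional laws of $X_t$ given $Y_{1:s}$ have density ratio equal to the
quotient of these two expressions (cf.\ \cite[Lemma~4.1]{CL}). Averaging under
the true observation law, we get
\[
a_t=\frac{\E^{\QQ}|w_t-z_t|}{8R},\qquad
b_t=\frac{\E^{\QQ}|w_t-z_{t-1}|}{8R}.
\]
By \eqref{eq:back},
$8R(a_{t-1}-b_t)=\E^{\QQ}[f_t(w_t)]-\E^{\QQ}[f_{t-1}(w_{t-1})]$. Using
Lemma~\ref{lem:energy}, $a_0\le1/4$ and $R\le3\sqrt n$, we conclude that
\[
\sum_{t=1}^n\E[\Delta_t]=a_n-a_0+\frac{\E^{\QQ}[f_n(z_n)]}{8R}
\ge\frac{n^{1/4}}{222}-1 .
\]

For small $n$ we use a constant signal on $\{1,2,3,4\}$, with
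$\pi_0=(\frac12,\frac12,0,0)$ and
$\widehat\pi_0=(0,\frac12,\frac14,\frac14)$. The first observation is the
parity of the state, and later observations are constant. Then $b_1=1/2$ and
$a_1=2/3$, so the balances sum to $1/6$. The better of the two examples proves
the claim, since $\max\{1/6,x-1\}\ge x/7$.
\end{proof}

\subsection{General initial errors and incorrect dynamics}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call the example of Proposition~\ref{prop:block} a \emph{block}. Adjoin to it
an absorbing idle state $\star$ with its own observation symbol. If both
initial laws are mixed with a mass $1-p$ at $\star$, then every $a_t$ and every
$b_t$ is multiplied by $p$. When $a\ge n\eps$, the choice $p=a$ gives a total
balance of at least $c_1an^{1/4}\ge c_1\eta n^{1/4}/2$, as required.

Suppose now that $a<n\eps$. Put
$k:=\min\{\lceil n/2\rceil,\lfloor1/\eps\rfloor\}$. Take a block of length $k$,
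and denote its first predictive laws by $\xi^\circ$ and $\widehat\xi^\circ$.
Both models start at $\star$ and repeat the following cycle of $2k-1$ steps.
\begin{itemize}
\item Step $1$ begins by returning the state to $\star$.
\item In each of steps $1,\dots,k$, an idle state is replaced, with probability
$\eps$, by a draw from $\xi^\circ$ in the true model and from
$\widehat\xi^\circ$ in the misspecified one. Other states do not move.
\item Steps $k+1,\dots,2k-1$ use kernels $2,\dots,k$ of the block.
\item The observations are constant in steps $1,\dots,k-1$. Steps
$k,\dots,2k-1$ use the $k$ observation maps of the block.
\end{itemize}
The kernels of the two models differ by at most $\eps$. The first $k-1$ updates
of a cycle have balance zero. At step $k$ the predictive laws are those of the
block, mixed with mass $1-p$ at $\star$, where $p=1-(1-\eps)^k\ge k\eps/2$.
Each cycle therefore contributes at least $c_1k^{5/4}\eps/2$. There are at
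least $n/(4k)$ complete cycles, and we make any remaining observations
constant. Since $k\ge\frac12\min\{n,1/\eps\}$, the total is at least
\[
\frac{c_1}8\,n\eps\,k^{1/4}
\ge\frac{c_1}{16}\,n^{1/4}\min\{n\eps,(n\eps)^{3/4}\}.
\]
As $n\eps\ge\eta/2$, this completes the proof.
\end{proof}

\section{Conclusions}\label{sec6}

The covariance and remainder terms of the Bayesian total variation balance obey
a constraint that does not depend on the model. Consider all models with
initial error at most $a$ and one-step discrepancy at most $\eps$. Over this
class, the largest possible accumulated balance in $n$ steps has exact order
$n^{1/4}\min\{a+n\eps,(a+n\eps)^{3/4}\}$. The functionals behind the upper
bound also yield time-uniform error estimates and almost-sure coalescence
without any sign condition on individual updates.

The extremal examples have state spaces that grow exponentially with the length
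of a block. The order of the accumulated balance for a fixed number of states
remains to be determined, as do the best numerical constants.

\appendix

\section{Technical proofs of Section~\ref{sec3}}

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

The function $e$ is continuous and non-negative. By \eqref{eq:argmin}, it
vanishes at $y\in\R$ exactly when the interval
$\mathcal I(y):=[\nu(h>y),\nu(h\ge y)]$ contains a grid point. In particular,
$e(-1)=0$. Let $\rho$ be the distance from $M$ to the zero set of $e$. The
claim is trivial if $\rho=0$, so assume that $\rho>0$.

The union of the intervals $\mathcal I(y)$ over $|y-M|<\rho$ is connected and
contains no grid point. It therefore lies in a single cell
$(\tau_j,\tau_{j+1})$. Letting $y\to M\pm\rho$ gives
\begin{equation}\label{eq:tails}
\nu(h\ge M+\rho)\ge\tau_j,\qquad \nu(h\le M-\rho)\ge1-\tau_{j+1}.
\end{equation}
For $|y-M|<\rho$, the function $\tau\mapsto\psi(y)+\tau(y-M)-S_\tau$ is convex,
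non-negative and zero on $\mathcal I(y)$. Hence the minimum defining $e(y)$ is
attained at $\tau_j$ or $\tau_{j+1}$. As functions of $y$, these two candidates
have right derivatives $\tau_j-\nu(h>y)$ and $\tau_{j+1}-\nu(h>y)$. So $e$ is
Lipschitz on $[M-\rho,M+\rho]$ with constant $\tau_{j+1}-\tau_j$. Since $e\ge0$
and $e$ vanishes at an endpoint of this interval,
\begin{equation}\label{eq:lip}
e(M)-e(c)\le(\tau_{j+1}-\tau_j)\,r_0,\qquad r_0:=\min\{\rho,r\}.
\end{equation}

Write $\sigma:=\min\{\tau_j,1-\tau_{j+1}\}=\frac12(i/m)^8$, where $0\le i<m$.
Then
\begin{equation}\label{eq:width}
\tau_{j+1}-\tau_j=\frac{(i+1)^8-i^8}{2m^8}\le\frac{2^8(i^7+1)}{m^8}
\le\frac{2^9\sigma^{7/8}}m+\frac{2^8}{m^8}.
\end{equation}
This settles the case $\sigma=0$, so let $\sigma>0$ and put $x:=|M-\theta|$. By
\eqref{eq:tails}, $\nu(|h-\theta|\ge x+\rho)\ge\sigma$. Thus
$\ell_{\theta,x+\rho}\ge\sigma(x+\rho)$ and
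$v_\theta\ge\sigma^{7/6}(x+\rho)>0$. It follows that
$\sigma^{7/6}(v_\theta+x+r_0)\le2v_\theta$, that is,
$\sigma^{7/6}\le2\omega_\theta(r_0)$. The map
$s\mapsto s\,\omega_\theta(s)^{3/4}$ is increasing, so
\[
\sigma^{7/8}r_0\le2r_0\,\omega_\theta(r_0)^{3/4}\le2r\,\omega_\theta(r)^{3/4}.
\]
Together with \eqref{eq:lip} and \eqref{eq:width}, this proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:V}}\label{app:V}

Subscripts $x$, $v$ and $z$ denote derivatives. For $v>0$ we have
$F(x,v)=v\chi(z)$, where $z=x/v$ and
\[
\chi(z)=1+|z|+2(1+|z|)^{-1/2}.
\]
The function $\chi$ is twice continuously differentiable, with
$\chi_z=\operatorname{sgn}(z)\,(1-(1+|z|)^{-3/2})$ and
$\chi_{zz}=\frac32(1+|z|)^{-5/2}$. The derivative $F_v=\chi-z\chi_z$ decreases
from $3$ to $1$ as $|z|$ increases. Hence
\begin{equation}\label{eq:Fv}
1\le F_v\le3.
\end{equation}
We also use that $\ell\mapsto c^{-1/6}\ell^{7/6}$ is increasing and
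$\frac76$-Lipschitz on $[0,c]$.

\subsubsection*{Lipschitz property}
Let $\epsilon=\tv{\mu-\bar\mu}$. Replacing $\mu$ by $\bar\mu$ changes
$N_\theta$ and each $\ell_{\theta,c}$ by at most $2\epsilon$. It thus changes
$v_\theta$ by at most $7\epsilon/3$. By \eqref{eq:Fv}, $J_\theta$ changes by at
most $10\epsilon+7\epsilon$, uniformly in $\theta$.

\subsubsection*{Prediction}
Applying $K$ to both measures decreases $N_\theta$ by some amount
$\epsilon\ge0$. It does not increase
\[
N_\theta-\ell_{\theta,c}
=\bigl(\mu-(\theta+c)\nu\bigr)^+(\X)+\bigl(\mu-(\theta-c)\nu\bigr)^-(\X).
\]
Hence each $\ell_{\theta,c}$ decreases by at most $\epsilon$, and $v_\theta$
decreases by at most $7\epsilon/6$. By \eqref{eq:Fv}, $F(1-\theta,v_\theta)$
decreases by at most $7\epsilon/2\le5\epsilon$. So $J_\theta$ does not
increase, and neither does $V$.

\subsubsection*{Update}
Fix $\theta$ and omit it from the notation. Put $x=1-\theta$, $x'=M'-\theta$,
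$\omega'=\omega'_\theta(r)$ and $u=v^{6/7}=\sup_{c>0}c^{-1/7}\ell_c$. Note that
$r=|x'-x|$. By \eqref{eq:avg}, and since $N=2\psi(\theta)-(M-\theta)$,
\[
\tE[x']=x,\qquad \tE[N']=N,\qquad \tE[\ell'_c]=\ell_c,\qquad
u\le\tE[u']<\infty .
\]
With $\Gamma(x,u):=F(x,u^{7/6})$, we therefore have
$J-\tE[J']=\tE[\Gamma(x',u')]-\Gamma(x,u)$.

If $u=0$, then $h=\theta$ $\nu$-a.s., so $u'=0$ and $\omega'=0$. Since
$\Gamma(x,0)=|x|$, both claims follow from Jensen's inequality. If $u>0$, then
$u'>0$ as well, because $\nu'$ and $\nu$ are equivalent. In this case define,
for $s\in[0,1]$,
\[
x(s):=(1-s)x+sx',\qquad v(s):=\bigl((1-s)u+su'\bigr)^{7/6},\qquad
\phi(s):=F(x(s),v(s)).
\]
Let dots denote derivatives in $s$. In the next two displays, $x$, $v$ and
$z=x/v$ are evaluated at $s$. Since $\ddot v=\dot v^2/(7v)$, \eqref{eq:Fv}
gives
\[
\ddot\phi=\frac{\chi_{zz}}v(\dot x-z\dot v)^2+F_v\ddot v
\ge\frac1v\Bigl[\chi_{zz}(\dot x-z\dot v)^2+\frac{\dot v^2}7\Bigr]
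\ge\frac{\dot x^2}{v\,(1/\chi_{zz}+7z^2)} .
\]
The last step is the Cauchy--Schwarz inequality applied to
$\dot x=(\dot x-z\dot v)+z\dot v$. As $1/\chi_{zz}+7z^2\le8(1+|z|)^{5/2}$ and
$|\dot x|=r$,
\[
\ddot\phi\ge\frac{r^2}{8(v+|x|)}\Bigl(\frac v{v+|x|}\Bigr)^{3/2}\ge0 .
\]
For all $s$ we have $v(s)+|x(s)|\le2(N+N')$. For $s\ge1/2$ we also have
$v(s)\ge v'/4$ and $|x(s)|\le|x'|+r$, so that
$v(s)/(v(s)+|x(s)|)\ge\omega'/4$. Taylor's formula yields
\[
\phi(1)-\phi(0)-\dot\phi(0)\ge\int_{1/2}^1(1-s)\ddot\phi(s)\,\mathrm ds
\ge2^{-10}\,\frac{r^2(\omega')^{3/2}}{N+N'} .
\]
The term $\dot\phi(0)$ is a linear combination of $x'-x$ and $u'-u$ with
deterministic coefficients, and the coefficient of $u'-u$ is positive. Hence
$\tE[\dot\phi(0)]\ge0$, and
\[
J-\tE[J']\ge2^{-10}\,\tE\Bigl[\frac{r^2(\omega')^{3/2}}{N+N'}\Bigr]\ge0 .
\]
Inequality \eqref{eq:Vgain} now follows from the Cauchy--Schwarz inequality and
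$\tE[N+N']=2N\le2J$. \qed

\section{Technical proofs of Section~\ref{sec4}}

\subsection{Proof of Theorem~\ref{thm:as}}\label{app:as}

As in \cite{GACM}, we use the Robbins--Siegmund theorem \cite{RS} in the
following form. Let $A_t,B_t,C_t$ be non-negative and adapted to a filtration
$\{\mathcal F_t\}$, with $\E[A_{t+1}\mid\mathcal F_t]\le A_t-B_t+C_t$ and
$\sum_tC_t<\infty$ a.s. Then $A_t$ converges and $\sum_tB_t<\infty$ a.s. Since
$E_t\le1$, convergence in $L^1$ will follow from a.s.\ convergence.

\subsubsection*{Non-summable discrepancies}
If $\sum_t\eps_t=\infty$, the hypothesis forces $\delta_t\ge3/4$ infinitely
often, a.s. Put $A_t:=S_{1/2}(\pi_t,\widehat\pi_t)$, so that
$A_t\le E_t\le2A_t$. On $\{\delta_t<3/4\}$, \eqref{eq:Ssuper} gives
$\E[A_t\mid\G_{t-1}]\le A_{t-1}+4(1-\delta_t)\eps_{t-1}$. On
$\{\delta_t\ge3/4\}$, \eqref{eq:pred} gives
\[
\E[A_t\mid\G_{t-1}]\le(1-\delta_t)D_t
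\le\tfrac12A_{t-1}+(1-\delta_t)\eps_{t-1}.
\]
Therefore $A_t$ converges and
$\sum_t\mathbf 1\{\delta_t\ge3/4\}A_{t-1}<\infty$ a.s. It follows that
$E_t\to0$ a.s., and nothing more needs proof. From now on, assume that
$\sum_t\eps_t<\infty$.

\subsubsection*{Convergence and part (c)}
By \eqref{eq:Ssuper} and the Robbins--Siegmund theorem, the interlaced sequence
\[
S_\tau(\pi_0,\widehat\pi_0),\ S_\tau(\xi_1,\widehat\xi_1),\
S_\tau(\pi_1,\widehat\pi_1),\ S_\tau(\xi_2,\widehat\xi_2),\ \dots
\]
converges a.s.\ for every rational $\tau$. By Lemma~\ref{lem:S},
$\max_jS_{j/k}$ approximates total variation to within $2/k$. Hence $E_t$ and
$D_t$ converge a.s.\ to a common limit $E_\infty$. Theorem~\ref{thm:acc} and
Fatou's lemma show that $\liminf_nn^{-1/4}\sum_{t\le n}|\Delta_t|<\infty$ a.s.
Since $|\Delta_t|=|\delta_t|D_t$, part (c) follows.

\subsubsection*{Part (b)}
Recall that $\E[E_t\mid\G_{t-1}]=(1-\delta_t)D_t$. For fixed $s$, let
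\[
\Pi_n:=\prod_{t=s+1}^n\frac{E_t}{(1-\delta_t)D_t},
\]
where a factor with zero denominator is read as $1$. This is a non-negative
martingale, so it is a.s.\ bounded. On $\{\inf_{t\ge s}E_t>0\}$ the
denominators are a.s.\ positive, and
$(1-\delta_t)D_t\le E_{t-1}\exp(-\delta_t+\eps_{t-1}/E_{t-1})$. On this event,
\[
\Pi_n\ge\frac{E_n}{E_s}\exp\Bigl(\sum_{t=s+1}^n\delta_t
-\sum_{t=s+1}^n\frac{\eps_{t-1}}{E_{t-1}}\Bigr),
\]
so (b) holds there. The union of these events over $s$ is $\{E_\infty>0\}$.

\subsubsection*{Part (a)}
We assume that $\sum_t(1-\|K_t\|)=\infty$ and prove that $E_\infty=0$ a.s. Put
$\alpha_t:=\|\widehat K_t\|$. Since $\alpha_t\le\|K_t\|+2\eps_{t-1}$, we also
have $\sum_t(1-\alpha_t)=\infty$. The positive martingale
$Z_t:=\prod_{i\le t}\widehat\xi_i(g_{Y_i})/\xi_i(g_{Y_i})$ has a finite a.s.\
limit $Z_\infty$. For $c>0$, define
\[
\lambda_t:=\pi_t-cZ_t\widehat\pi_t,\qquad A_t^\pm(c):=\lambda_t^\pm(\X),\qquad
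H_t(c):=\min\{A_t^+(c),A_t^-(c)\}.
\]
The measure $\lambda_{t-1}$ is the sum of a measure of one sign and a zero-mass
measure whose positive part has mass $H_{t-1}(c)$. The kernel $\widehat K_t$
contracts the latter by the factor $\alpha_t$, as in the usual Dobrushin
argument. Moreover,
$\lambda_t=g_{Y_t}(\xi_t-cZ_{t-1}\widehat\xi_t)/\xi_t(g_{Y_t})$. Consequently,
\begin{equation}\label{eq:Apm}
\E[A_t^\pm(c)\mid\G_{t-1}]=(\xi_t-cZ_{t-1}\widehat\xi_t)^\pm(\X)
\le A^\pm_{t-1}(c)-(1-\alpha_t)H_{t-1}(c)+\eps_{t-1}.
\end{equation}
By the Robbins--Siegmund theorem, $H_t(c)$ converges and
$\sum_t(1-\alpha_t)H_{t-1}(c)<\infty$, so $H_t(c)\to0$ a.s. As
$|H_t(c)-E_t|\le|cZ_t-1|$, we get $E_\infty\le|cZ_\infty-1|$ a.s.\ for all
rational $c>0$. Thus $E_\infty=0$ a.s.\ on $\{Z_\infty>0\}$.

It remains to show that $\PP(Z_\infty=0)=0$. The variable $A_t^+(c)\in[0,1]$ is
non-increasing in $c$. Let $q_t:=\lim_{c\to\infty}\E[A_t^+(c)]$. Since
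$A_t^+(c)-H_t(c)=(1-cZ_t)_+$ and $Z_t>0$, \eqref{eq:Apm} implies
$q_t\le\alpha_tq_{t-1}+\eps_{t-1}$. Hence $q_t\to0$. Finally,
$A_t^+(c)\ge(1-cZ_t)_+$, so Fatou's lemma and \eqref{eq:Apm} give, for every
$s$,
\[
\PP(Z_\infty=0)\le\liminf_{t\to\infty}\E[A_t^+(c)]
\le\E[A_s^+(c)]+\sum_{t\ge s}\eps_t .
\]
Let $c\to\infty$ and then $s\to\infty$. \qed

\section{Technical proofs of Section~\ref{sec5}}

\subsection{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

For a function $f$ on $I$ and $|x|<2R$, write
$\mathsf Df(x):=2f(x)-f(x-1)-f(x+1)$.

\subsubsection*{Shape of $f_t$}
By \eqref{eq:f}, $f_t$ is determined by $\beta_{1:t-1}$, is concave, and
vanishes at $\pm2R$. Furthermore,
\begin{equation}\label{eq:shape}
f_{t-1}\le f_t\le f_{t-1}+3R,\qquad \mathsf Df_t(z_{t-1})\ge2,\qquad
\mathsf Df_t(x)=0\ \text{ for }R<|x|<2R .
\end{equation}
For the first assertion, note that $f_{t-1}+3R$ is a concave majorant of
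$\phi:=f_{t-1}+|\cdot-z_{t-1}|$. The second holds because
$f_t+|\cdot-z_{t-1}|$ is concave. We prove the third by induction. Let
$\bar\phi=\operatorname{conc}(\phi)$ and $R<|x|<2R$, so that
$\mathsf D\phi(x)=0$. If $\bar\phi(x)>\phi(x)$, then $\mathsf D\bar\phi(x)=0$
by minimality. If $\bar\phi(x)=\phi(x)$, then
$0\le\mathsf D\bar\phi(x)\le\mathsf D\phi(x)=0$.

\subsubsection*{Energy}
For $f$ vanishing at $\pm2R$, let
$\mathcal E(f):=\sum_x(f(x+1)-f(x))^2=\sum_xf(x)\,\mathsf Df(x)$. By
\eqref{eq:shape}, $\sum_x\mathsf Df_t(x)=(f_t(R)+f_t(-R))/R$. Therefore
\begin{equation}\label{eq:Eup}
\mathcal E(f_t)\le2(\max f_t)^2/R .
\end{equation}
Summation by parts, concavity and \eqref{eq:shape} give
\[
\mathcal E(f_t)-\mathcal E(f_{t-1})
=\sum_x(f_t-f_{t-1})(x)\,\mathsf D(f_t+f_{t-1})(x)
\ge2(f_t-f_{t-1})(z_{t-1}).
\]
On $\{|z_{t-1}|<R\}$ we also have
\[
\E^{\QQ}[f_t(z_t)\mid\beta_{1:t-1}]
=f_t(z_{t-1})-\tfrac12\mathsf Df_t(z_{t-1})\le f_t(z_{t-1})-1.
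\]
Hence $Q_t:=\frac12\mathcal E(f_t)-f_t(z_t)$ satisfies $Q_0=0$ and
$\E^{\QQ}[Q_t-Q_{t-1}\mid\beta_{1:t-1}]\ge1$ on that event.

\subsubsection*{Stopping}
Put $A:=\frac12\sqrt{nR}-3R$. There is nothing to prove if $A\le0$. Otherwise,
let $\sigma$ be the first time $t$ at which $t=n$, $|z_t|=R$ or
$\max f_t\ge A$. Then $\max f_\sigma\le A+3R$ by \eqref{eq:shape}. Optional
stopping and \eqref{eq:Eup} give
\[
\E^{\QQ}[\sigma]\le\E^{\QQ}[Q_\sigma]\le(A+3R)^2/R=n/4 .
\]
Thus $\QQ(\sigma=n)\le1/4$. Also, $\QQ(|z_n|=R)\le n/R^2\le1/4$. Since $f_t$ is
non-decreasing in $t$, it follows that $\QQ(\max f_n\ge A)\ge1/2$. Finally,
$f_n$ is concave and non-negative and $|z_n|\le R$, so
$f_n(z_n)\ge\frac14\max f_n$. We conclude that $\E^{\QQ}[f_n(z_n)]\ge A/8$.
\qed

\begin{thebibliography}{99}

\bibitem{BB} R.~F. Bass and K.~Burdzy.
The supremum of Brownian local times on H\"older curves, II.
arXiv:2307.13001, 2023.

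\bibitem{Blackwell} D.~Blackwell.
Equivalent comparisons of experiments.
\emph{Ann. Math. Statist.} 24 (1953), 265--272.

\bibitem{CL} P.~Chigansky and R.~Liptser.
Stability of nonlinear filters in nonmixing case.
\emph{Ann. Appl. Probab.} 14 (2004), 2038--2056.

\bibitem{CvH} P.~Chigansky and R.~van Handel.
Model robustness of finite state nonlinear filtering over the infinite time
horizon. \emph{Ann. Appl. Probab.} 17 (2007), 688--715.

\bibitem{COC} J.~M.~C. Clark, D.~L. Ocone and C.~Coumarbatch.
Relative entropy and error bounds for filtering of Markov processes.
\emph{Math. Control Signals Systems} 12 (1999), 346--360.

\bibitem{Cox} D.~R. Cox.
Some problems connected with statistical inference.
\emph{Ann. Math. Statist.} 29 (1958), 357--372.

\bibitem{DMG} P.~Del Moral and M.~Gerber.
A perturbation theory for Feynman--Kac models and their particle
interpretations. arXiv:2610.21587, 2026.

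\bibitem{GACM} F.~Gonz\'alez, \"O.~D. Akyildiz, D.~Crisan and J.~M\'iguez.
An operator-theoretic analysis of nonlinear filtering under model
misspecification. arXiv:2607.11378, 2026.

\bibitem{KLS} N.~Kartik, F.~X. Lee and W.~Suen.
Information validates the prior: a theorem on Bayesian updating and
applications. \emph{American Economic Review: Insights} 3 (2021), 165--182.

\bibitem{MY} C.~McDonald and S.~Y\"uksel.
Exponential filter stability via Dobrushin's coefficient.
\emph{Electron. Commun. Probab.} 25 (2020), no.~53, 1--13.

\bibitem{Mehta} P.~G. Mehta.
Duality theory for filter stability in hidden Markov models.
arXiv:2610.15085, 2026.

\bibitem{MZ} J.-F. Mertens and S.~Zamir.
The maximal variation of a bounded martingale.
\emph{Israel J. Math.} 27 (1977), 252--276.

\bibitem{RS} H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some
applications. In \emph{Optimizing Methods in Statistics}, 233--257.
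Academic Press, 1971.

\bibitem{vH} R.~van Handel.
The stability of conditional Markov processes and Markov chains in random
environments. \emph{Ann. Probab.} 37 (2009), 1876--1925.

\end{thebibliography}

\end{document}
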